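# Least Squares Quantization from an Arbitrary Start: Convergence, and the Smoothness Needed for the One-Third Power Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lloyd found necessary conditions for an optimum scalar quantizer, proposed an iteration for solving them, and argued formally that they lead to the one-third power law of Panter and Dite. Here the iteration is shown to converge from every start for every distribution of finite second moment, quanta being discarded if they receive no mass. No density is required. We then determine how much smoothness makes the necessary conditions asymptotically sufficient. Consider the class of positive continuous densities on $[0,1]$ whose second differences are $O(\omega(t))$, for a modulus of smoothness $\omega$. Throughout this class, all solutions of the conditions are asymptotically optimum if and only if $\omega(t)=o(t)$. They are within a bounded factor of the optimum if and only if $\omega(t)=O(t)$. Their noise tends to zero if and only if $\int_0 dt/\omega(t)=\infty$. The counterexamples are local minima. The one-third power law is also proved for all solutions when the density is positive and locally absolutely continuous on an interval, bounded or not, under conditions at the ends that every log-concave density meets.

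## I. INTRODUCTION

A quantizer replaces each sample of a signal by one of $\nu$ fixed values, the quanta. Lloyd [1] showed that when the mean square error is least, each quantum is the center of mass of the interval it serves, and each endpoint is halfway between two quanta. Solutions of these conditions are called stationary points. His Method I looks for one by imposing the two conditions in turn. A formal expansion of the conditions led him to the law of Panter and Dite [2], by which the quanta are distributed as the one-third power of the probability density.

Two questions remain. Does the method converge? And is the stationary point it finds a good one when $\nu$ is large?

For log-concave densities the stationary point is unique, and so optimum [3]–[5]. Convergence of Method I has been treated for log-concave densities [6] and for continuous or smooth positive densities on a bounded interval [7], [8]. Olszewski [9] proves convergence of a more general iteration arising in communication games on a bounded interval. In any dimension, convergence is known for globally subanalytic densities with compact convex support [10]. For atomless distributions with unbounded convex support, [11] gives approach to a set of stationary points under a condition on the start. Theorem 1 below proves convergence on the line from any start, assuming only a finite second moment. Atoms, gaps, singular parts and continua of stationary points are all allowed.

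For *optimum* quantizers the one-third power law needs no smoothness [12], [13]. Stationary points are studied asymptotically in [14], [15], and for positive Lipschitz densities on a bounded interval we regard the law as known. Theorem 2 shows that for stationary points some smoothness is indispensable. It finds the exact amount needed for the Panter–Dite constant, for the order $\nu^{-2}$, and for the noise to tend to zero at all. These criteria are exact for smoothness classes, and a particular density may do better than its class. Theorem 3 covers absolutely continuous densities and unbounded ranges.

## II. QUANTIZATION

Let $F$ be a distribution with finite second moment. To quanta $q=(q_1<\dots<q_\nu)$ we attach the endpoints

$$x_\alpha=\tfrac12(q_\alpha+q_{\alpha+1}),\qquad \alpha=1,\dots,\nu-1, \tag{1}$$

with $x_0=-\infty$ and $x_\nu=\infty$. The noise power is

$$N(q)=\int\min_\alpha (x-q_\alpha)^2\,dF(x).$$

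Let $Q_\alpha$ be the interval from $x_{\alpha-1}$ to $x_\alpha$, each finite endpoint being assigned to one of its two sides. We call $q$ *stationary* if, for some such assignment, every $Q_\alpha$ has positive mass and

$$\int_{Q_\alpha}(x-q_\alpha)\,dF(x)=0,\qquad \alpha=1,\dots,\nu. \tag{2}$$

If the support has at least $\nu$ points, the least noise $N^*_\nu$ is attained at a stationary point [1], [13, Sec. 4].

Method I passes from $q^m$ to $q^{m+1}$ by taking the centers of mass of the intervals $Q^m_\alpha=(x^m_{\alpha-1},x^m_\alpha]$. A quantum whose interval has no mass is discarded. We have

$$N(q^{m+1})\le\sum_\alpha\int_{Q^m_\alpha}(x-q_\alpha^{m+1})^2dF\le N(q^m). \tag{3}$$

We shall often use the fact that the center of mass of an interval of positive mass is a nondecreasing function of both endpoints.

When $F$ has a density $f$ supported on an interval, we cut the outer $Q_\alpha$ off at the ends of that interval and put

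$$A=\int f^{1/3},\qquad g=\frac{f^{1/3}}{A},\qquad d_\alpha=\int_{Q_\alpha}g,\qquad P_\nu=\frac{A^3}{12\nu^2}.$$

The one-third power law says that $g$ is the limiting density of quanta and that $N\sim P_\nu$. The letters $c,C$ denote positive constants, independent of $\nu$ and of the quantizer, which may change from line to line.

## III. NOISE POWER OF ONE INTERVAL

Let $f$ be positive and continuous on $Q=[a,b]$, of length $\ell$ and center of mass $q$. The *arms* of $Q$ are $h^-=q-a$ and $h^+=b-q$. For a partition whose quanta are centers of mass, (1) reads $h^+_\alpha=h^-_{\alpha+1}$.

Let $L$ be the linear function agreeing with $f$ at $a$ and $b$, and put

$$\bar f=\frac{f(a)+f(b)}2,\qquad \sigma=\frac{f(b)-f(a)}{\bar f},\qquad \theta(Q)=\sigma^2+\frac{\max_Q|f-L|}{\bar f}.$$

Suppose $\theta$ is below a small absolute constant. In the variable $\xi=(x-\frac{a+b}2)/\ell$ we have $f=\bar f\,(1+\sigma\xi+O(\theta))$. The center of mass is therefore at $\xi=\sigma/12+O(\theta)$, and

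$$2h^{\mp}=\ell\,(1\pm\sigma/6+O(\theta)).$$

The values of $f^{1/3}$ at $a$ and $b$ are $\bar f^{1/3}(1\mp\sigma/6+O(\theta))$. Also $\int_Qf^{1/3}=\ell\bar f^{1/3}(1+O(\theta))$, and the noise contributed by $Q$ is $\bar f\ell^3(1+O(\theta))/12$. The terms of first order in $\sigma$ cancel, leaving

$$2h^-f(a)^{1/3}=e^{O(\theta)}\int_Qf^{1/3},\qquad 2h^+f(b)^{1/3}=e^{O(\theta)}\int_Qf^{1/3}, \tag{4}$$

$$\int_Q(x-q)^2f\,dx=\frac{e^{O(\theta)}}{12}\Big(\int_Qf^{1/3}\Big)^3, \tag{5}$$

with absolute constants.

## IV. QUANTIZATION PROCEDURES

**Theorem 1.** *For every $F$ with finite second moment and every choice of starting quanta, Method I converges. The limit is stationary once any quanta whose intervals have no mass are deleted. If the support is an interval containing the starting quanta, no quantum is discarded or deleted.*

Only finitely many discards can occur, so we begin after the last. Let $\Omega$ be the set of limit points of $q^m$, and write $S_\alpha=Q_1\cup\dots\cup Q_\alpha$. Appendix A establishes the following facts, in which sets of zero mass are ignored.

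1. The sequence $q^m$ is bounded, and $q^{m+1}-q^m\to0$.
2. Each $e\in\Omega$ has distinct coordinates, and intervals $Q_\alpha(e)$, possibly without mass, satisfying (2).
3. If $e,e'\in\Omega$ and $x_\alpha(e)=x_\alpha(e')$, then $S_\alpha(e)=S_\alpha(e')$. For fixed $e$ and all large $m$, $x^m_\alpha\le x_\alpha(e)$ implies $S^m_\alpha\subset S_\alpha(e)$, and $x^m_\alpha\ge x_\alpha(e)$ implies $S^m_\alpha\supset S_\alpha(e)$.

Suppose that $\Omega$ has more than one point. We first isolate a group of quanta that moves independently of the rest.

Call $K\subset\Omega$ a *trace* if it has more than one point and is the Hausdorff limit of segments $\{q^m:m_k\le m\le m'_k\}$ with $m_k\to\infty$. Traces exist by compactness, and they are connected by fact 1. Moreover, every neighborhood of a point $e$ of a trace $K$ contains a trace lying in $K$. To obtain one, start in each segment near $e$, follow the segment forward or backward until it first leaves a small fixed ball about $e$, and pass to a subsequence.

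Call an index $\alpha$ a *cut* of $K$ if $x_\alpha(K)$ misses the support of $F$. In that case $x_\alpha(K)$ lies in a single open gap of the support. We count $0$ and $\nu$ as cuts. Choose $K$ with as many cuts as possible. If $\alpha$ is not a cut, then the whole interval $x_\alpha(K)$ lies in the support, since otherwise a smaller trace would have one more cut.

Take consecutive cuts $i<j$ such that

$$z=(q_{i+1},x_{i+1},q_{i+2},\dots,x_{j-1},q_j)$$

is not constant on $K$. For $e,e'\in K$ let $w=z(e')-z(e)$. We regard the missing neighbors of the first and last entries as zero, and claim that

$$\text{the two neighbors of a zero entry of }w\text{ are both zero or have opposite signs.} \tag{6}$$

For an $x$ entry this follows from (1). Suppose that $q_\alpha(e)=q_\alpha(e')=p$. By (2), at both points,

$$\int_{Q_\alpha\cap(p,\infty)}(x-p)\,dF=\int_{Q_\alpha\cap(-\infty,p)}(p-x)\,dF. \tag{7}$$

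In passing from $e$ to $e'$, the left member is unchanged if $\alpha$ is a cut. Otherwise its change has the same sign (positive, zero or negative) as the change in $x_\alpha$, by fact 3 and the choice of $K$. In the same way, the change in the right member is zero if $\alpha-1$ is a cut, and otherwise has the sign opposite to the change in $x_{\alpha-1}$. This proves (6).

By (6), $w$ vanishes entirely if its first entry, its last entry, or two adjacent entries vanish. Hence on $K$ the vector $z$ is a function $z(\tau)$ of its first entry $\tau$, which ranges over a nondegenerate interval. The function is continuous because $K$ is compact.

For $\tau<\tau'$, the vector $z(\tau')-z(\tau)$ has nonzero end entries, and each of its zeros stands between entries of opposite signs. All nearby vectors therefore have the same number of sign changes, zeros being omitted in the count. The set of pairs $\tau<\tau'$ is connected, so this number has one value $r$ for all pairs.

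Choose $e^-,e,e^+\in K$ with increasing values of $\tau$, and put $w^m=z(q^m)-z(e)$. Each late segment passes close to both $e^-$ and $e^+$. Passing to a subsequence, suppose that it visits $e^-$ first. (For the other order, reverse the signs below.) Let $\Lambda(w)$ be the greatest length of a subsequence of entries of $w$ with signs $+,-,+,\dots$. Near $e^-$ we have $\Lambda(w^m)=r$, and near $e^+$ we have $\Lambda(w^m)=r+1$. We shall have a contradiction once we show that $\Lambda(w^m)$ cannot increase along a late segment.

A step of the method replaces the $q$ entries one at a time, and then the $x$ entries. We claim that each new entry is zero or has the sign of one of its neighbors. For an $x$ entry this is (1).

For the entry belonging to $q_\alpha$, suppose that neither neighbor is positive, and put $p=q_\alpha(e)$. Then $S^m_{\alpha-1}\subset S_{\alpha-1}(e)$ and $S^m_\alpha\subset S_\alpha(e)$. This follows from fact 3 or, at a cut, from the two endpoints lying in the same gap. If $x^m_\alpha\le p$, then $q^{m+1}_\alpha\le p$ at once. If not, the part of $Q^m_\alpha$ to the right of $p$ is contained in that of $Q_\alpha(e)$, and its part to the left contains that of $Q_\alpha(e)$. So (7) again gives $q^{m+1}_\alpha\le p$. The case in which neither neighbor is negative is symmetric.

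An alternating subsequence that uses a new entry cannot also use the neighbor of the same sign, and may use that neighbor instead. Thus no replacement increases $\Lambda$, and $\Omega$ is a single point.

If quanta without mass are deleted from the limit, the remaining intervals are enlarged only by sets of zero mass, so (2) persists. If the support is an interval containing the starting quanta, then it contains all later quanta and their limits. Each quantum is interior to its own interval, which therefore has positive mass. Theorem 1 is proved.

## V. ASYMPTOTIC PROPERTIES

By a *modulus of smoothness* we mean a positive, continuous, nondecreasing function $\omega$ on $(0,1]$ with $\omega(0+)=0$ and $\omega(t)/t^2$ nonincreasing. Such a function takes comparable values at comparable arguments. Let $\mathcal F(\omega)$ be the class of positive continuous densities on $[0,1]$ satisfying

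$$|f(x+t)-2f(x)+f(x-t)|\le C_f\,\omega(t)$$

whenever $x\pm t\in[0,1]$. The case $\omega(t)=t$ is the class of Zygmund [16]. Write $W_\nu$ for the supremum of the noise over stationary points with $\nu$ quanta, and put

$$\eta_\nu=\nu\,\omega(1/\nu).$$

**Theorem 2.** *Let $\omega$ be a modulus of smoothness.*

*(a) $W_\nu\to0$ for every $f\in\mathcal F(\omega)$ if and only if $\int_0^1dt/\omega(t)=\infty$.*

*(b) $W_\nu/N^*_\nu$ is bounded for every $f\in\mathcal F(\omega)$ if and only if $\omega(t)=O(t)$ as $t\to0$.*

*(c) $W_\nu/N^*_\nu\to1$ for every $f\in\mathcal F(\omega)$ if and only if $\omega(t)=o(t)$.*

*(d) If $\omega(t)=O(t)$ and $f\in\mathcal F(\omega)$, then uniformly over stationary points and over $\alpha$,*

$$\nu d_\alpha=1+O(\eta_\nu),\qquad N=P_\nu\big(1+O(\eta_\nu^2)\big). \tag{8}$$

*If also $\omega(t)/t^2\to\infty$, then some $f\in\mathcal F(\omega)$ has $W_\nu\ge(1+c\eta_\nu^2)N^*_\nu$ for infinitely many $\nu$.*

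*All these statements remain true if the supremum $W_\nu$ is taken over local minima only.*

We prove the upper bounds here. The counterexamples are constructed in Appendix B.

The first step is to show that $\theta(Q)\le C\omega(\ell)$. Take a point at which $|f-L|$ attains its maximum $M$ on $Q$, and let $t$ be its distance to the nearer end. The second difference there is at least $2M-M$ in absolute value, so $M\le C\omega(\ell)$.

To bound $\sigma$, place $Q$ in a row of $n\le1/(2\ell)$ adjacent intervals of length $\ell$ in $[0,1]$. The increments of $f$ over successive intervals differ by at most $C\omega(\ell)$, and their sum is bounded. Hence

$$|f(b)-f(a)|\le C/n+Cn\,\omega(\ell).$$

Since $\omega(\ell)\ge\omega(1)\ell^2$, for small $\ell$ we may take $n$ of order $\omega(\ell)^{-1/2}$. This gives $\sigma^2\le C\omega(\ell)$. For $\ell$ bounded away from zero the bound is trivial.

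Consequently (4) and (5) hold for every $Q_\alpha$ with $O(\omega(d_\alpha))$ in the exponent. For short intervals this is Section III, since $d_\alpha$ is comparable to the length. For the others it follows because $f$ lies between two positive constants.

At a stationary point, (4) now gives

$$|\log(d_{\alpha+1}/d_\alpha)|\le C\omega(d_\alpha)+C\omega(d_{\alpha+1}).$$

In particular $d_\alpha$ and $d_{\alpha+1}$ are comparable. It follows that $|d_{\alpha+1}-d_\alpha|\le Cd_\alpha\omega(d_\alpha)$, and so

$$\Big|\int_{d_\alpha}^{d_{\alpha+1}}\frac{dt}{\omega(t)}\Big|\le Cd_\alpha .$$

We add these inequalities. Since $\sum d_\alpha=1$, and $1/\nu$ lies between the least and the greatest $d_\alpha$, we obtain

$$\Big|\int_{1/\nu}^{d_\alpha}\frac{dt}{\omega(t)}\Big|\le C,\qquad\alpha=1,\dots,\nu. \tag{9}$$

If $\int_0^1dt/\omega=\infty$, then (9) forces $\max d_\alpha\to0$. By (5), $N\le C\max d_\alpha^2\to0$.

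If $\omega(t)=O(t)$, then (9) bounds $|\log(\nu d_\alpha)|$. So $\omega$ is comparable to $\omega(1/\nu)$ on the range of integration, and (9) gives $\delta_\alpha:=\nu d_\alpha-1=O(\eta_\nu)$. As $\sum\delta_\alpha=0$, summing (5) yields

$$N=P_\nu\,e^{O(\omega(1/\nu))}\Big(1+\frac1\nu\sum_\alpha\delta_\alpha^2(3+\delta_\alpha)\Big). \tag{10}$$

Since $\omega(1/\nu)\le\eta_\nu^2/\omega(1)$, this proves (8). The optimum is itself stationary, so the conditions in (b) and (c) are sufficient.

Formula (4) is also useful when the errors $\theta(Q_\alpha)$ are small only in total. This leads to the following result, proved in Appendix C.

**Theorem 3.** *Let the density $f$ be positive and locally absolutely continuous on an open interval, bounded or not, and zero outside it. Suppose that at each end either*

*(i) the end is finite, and $f$ extends to it as a positive absolutely continuous function, or*

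*(ii) $f$ tends to zero, and $f^{-\kappa}$ is convex near that end for some $0<\kappa<1/3$.*

*Then along any sequence of stationary points with $\nu\to\infty$, we have $N/P_\nu\to1$, and the fraction of quanta in any fixed interval $I$ tends to $\int_Ig$.*

For these densities, and for those of Theorem 2 with $\omega(t)=o(t)$, one may therefore start Method I from any $\nu$ distinct points of the support. It converges, and the noise of its limit is $(1+o(1))N^*_\nu$, uniformly over all starts.

## VI. EXAMPLES

Theorem 3 includes all log-concave densities, and so the Gaussian and Laplacian cases of [1]. It also includes finite Gaussian mixtures, the lognormal density, and Student densities with more than two degrees of freedom.

Absolute continuity cannot be replaced by bounded variation. Take the density of Kelly's example [1, App. B], equal to $c_1$ on $(-1,0)$ and $c_2$ on $(0,1)$, where $c_1+c_2=1$ and $c_1\ne c_2$. For even $\nu$, equal intervals form a stationary point, with

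$$N/P_\nu=4\big/\big(c_1^{1/3}+c_2^{1/3}\big)^3>1.$$

The modulus $\omega(t)=t\,(3+\log(1/t))^\gamma$, for $-1\le\gamma\le2$, shows all four kinds of behavior in Theorem 2.

| Range | Worst behavior of local minima in the class |
|---|---|
| $\gamma<0$ | asymptotically optimum, with relative excess of order $(\log\nu)^{2\gamma}$ |
| $\gamma=0$ | noise of order $\nu^{-2}$, with too large a constant |
| $0<\gamma\le1$ | noise tending to zero, with $\nu^2N$ unbounded |
| $\gamma>1$ | noise not tending to zero |

Finally, no moment of lower order suffices in Theorem 1. The density $2x^{-3}$ on $[1,\infty)$ has all moments of order less than two, and the center of mass of $(x,\infty)$ is $2x$. With two quanta we get $x_1^{m+1}\ge x_1^m+\frac12$, so the method diverges.

## ACKNOWLEDGMENT

Proving convergence by counting sign changes is an idea from the theory of parabolic equations, for which see Matano [17]. Smillie [18] used it for tridiagonal systems of differential equations. Those arguments rely on strict coupling between neighbors, which fails here at gaps of the support; the traces and cuts of Section IV supply what is missing. The descent argument in Appendix A follows [1] and [11]. The barrier in Appendix B is a form of the method of subsolutions for monotone recurrences [19]. The bounds on $M$ and $\sigma$ in Section V are elementary cases of the inequalities of Whitney and Landau.

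## APPENDIX A

We prove facts 1–3 of Section IV.

*Boundedness.* By symmetry an upper bound is enough, and we may suppose the support unbounded above. Minimize $N(b)$ over $b_1\le\dots\le b_\nu$ with $q^0_\alpha\le b_\alpha\le\infty$, an infinite quantum being regarded as absent. A minimizer exists by compactness and Fatou's lemma. The constraints are preserved when a coordinate is increased and the list is sorted again.

A coordinate that is infinite, repeated, or attached to an interval without mass could be replaced by a support point far to the right. That would lower $N$, so there is no such coordinate. Also the center of mass of the $\alpha$th interval of $b$ is at most $b_\alpha$, for otherwise moving $b_\alpha$ to it would lower $N$. By monotonicity, $q^m\le b$ implies $q^{m+1}\le b$.

*Limits of one step.* Take a subsequence along which $q^m\to q$, $q^{m+1}\to q'$, and the indicator of each $Q^m_\alpha$ converges pointwise to that of an interval $Q_\alpha$. The last requirement involves only finitely many undecided points. By (3) and dominated convergence,

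$$N(q)=\sum_\alpha\int_{Q_\alpha}(x-q_\alpha)^2dF=\sum_\alpha\int_{Q_\alpha}(x-q'_\alpha)^2dF=N(q'),$$

and $\int_{Q_\alpha}(x-q'_\alpha)\,dF=0$. Thus $q'_\alpha=q_\alpha$ whenever $Q_\alpha$ has mass, and (2) holds for all $\alpha$.

Suppose $q_\alpha=q_{\alpha+1}=p$. The intervals with quantum $p$ cover a neighborhood of $p$, and each lies on one side of $p$. By (2), that neighborhood has no mass except possibly at $p$. Along the subsequence, $x^{m-1}_\alpha$ lies between $q^m_\alpha$ and $q^m_{\alpha+1}$, and so tends to $p$. The intervals $Q^{m-1}_\alpha$ and $Q^{m-1}_{\alpha+1}$ can then have centers of mass tending to $p$ only if both contain $p$. This is impossible, which proves fact 2.

Let $B$ be the set of those $q_\alpha$ whose intervals have mass. Then $B$ is contained in $q'$, and $N(B)=N(q)=N(q')$. So no support point is closer to $q'$ than to $B$.

Suppose that $Q_\alpha$ has no mass and $q'_\alpha<q_\alpha$. Then $Q^m_\alpha$ eventually has mass in $(x^m_{\alpha-1},x_{\alpha-1}]$, so $x_{\alpha-1}$ is a support point. But $x_{\alpha-1}\le q'_\alpha<q_\alpha$, so this point is closer to $q'$ than to $q$, and hence than to $B$. This is a contradiction, and $q'_\alpha>q_\alpha$ is excluded in the same way. Thus $q'=q$ in every such subsequence, which proves fact 1.

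*Atoms.* For given distinct quanta, (2) determines successively the side to which an atom at $x_1,x_2,\dots$ belongs. Let $p$ be an atom, and suppose that the truth of $p\le x^m_\alpha$ changes between $m$ and $m+1$ infinitely often. Along a subsequence, $q^m$ and $q^{m+1}$ then have a common limit, with two limiting partitions that satisfy (2) and assign $p$ differently. This is impossible. So each atom eventually stays in or out of each $S^m_\alpha$, and all limiting partitions inherit that choice. Fact 3 follows.

## APPENDIX B

We construct the local minima required by Theorem 2.

*A barrier.* Let $f$ be positive and continuous on $[0,1]$. Suppose that the partition with endpoints $0<a_1<\dots<a_{\nu-1}<1$ satisfies

$$h^-_{\alpha+1}>h^+_\alpha,\qquad\alpha=1,\dots,\nu-1. \tag{11}$$

Then there is a stationary point, which is a local minimum, with $x_\alpha>a_\alpha$ for all $\alpha$.

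To see this, let $D(x)$ be the noise of a partition with its centers of mass as quanta, and let $Tx$ be the list of midpoints of those quanta. Then $T$ is monotone, and (11) says that $Ta>a$ in every coordinate. Minimize $D$ over $x_1\le\dots\le x_{\nu-1}\le1$ with $x\ge a$. No interval of a minimizer is degenerate, since a redundant endpoint could be moved to a point just below $1$, lowering $D$. Now $Tx\ge Ta>a$, and $D(Tx)<D(x)$ unless $Tx=x$. So $x=Tx>a$. No constraint is active, and $x$ is a local minimum of $D$. Its quanta form a local minimum of $N$, because the noise of any quanta is at least $D$ of their midpoints.

*Bumps.* Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\xi\psi(\xi)\,d\xi=1$. A *bump of size $\varepsilon$* on $[a,a+\ell]$ is the function $\varepsilon\psi((x-a)/\ell)$. Adding it to a density preserves the mass $M$ of that interval, and moves its center of mass to the right by $\varepsilon\ell^2/M$.

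*Necessity in (a).* Suppose $\int_0^1dt/\omega<\infty$. Take $\ell_1$ small and put $\ell_{\alpha+1}=\ell_\alpha(1-\omega(\ell_\alpha))$. Then $\ell_\alpha\downarrow0$, and

$$\sum_\alpha\ell_\alpha=\sum_\alpha\frac{\ell_\alpha-\ell_{\alpha+1}}{\omega(\ell_\alpha)}\le\int_0^{\ell_1}\frac{dt}{\omega(t)}<1.$$

Lay off intervals of these lengths from $0$. Add to the uniform density a bump of size $\omega(\ell_\alpha)$ on the $\alpha$th interval. The result $f$ is a positive continuous density.

Given $t$, the bumps with $\ell_\alpha<t$ have sum at most $C\omega(t)$ in absolute value. The sum of the others has second derivative at most $C\omega(t)/t^2$ in absolute value. Thus $f\in\mathcal F(\omega)$. Furthermore

$$h^+_\alpha=\ell_\alpha\big(\tfrac12-\omega(\ell_\alpha)\big)<\tfrac12\ell_{\alpha+1}<h^-_{\alpha+1}.$$

For any $\nu\ge2$, keep the first $\nu$ intervals and extend the last to $1$, which only increases $h^-_\nu$. The barrier gives a local minimum with $x_1>\ell_1$. Its noise is at least $c\ell_1^3$, whatever the value of $\nu$.

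*Necessity in (b) and (c), and the lower bound in (d).* Here $\omega(t)/t^2\to\infty$; by monotonicity this is automatic unless $\omega(t)=o(t)$. Define $\beta=\beta_\nu>0$ by

$$\beta e^{2\beta}=\eta_\nu .$$

Then $\beta/\nu\to0$ and $\nu\beta\to\infty$. Put

$$p(\xi)=\frac{1-e^{-\beta\xi}}{1-e^{-\beta}},\qquad\text{so that } e^{-\beta}\le p'\le1+\beta \text{ on }[0,1].$$

Starting from $f_0=1$, we build smooth densities $f_k$ with values in $[\frac12,2]$. Given $f_{k-1}$, let $G_{k-1}$ be the distribution function of its $g$. Take $\nu=\nu_k$ large, from any prescribed infinite set, and define endpoints by $G_{k-1}(a_\alpha)=p(\alpha/\nu)$. Since $f_{k-1}$ is smooth, (4) gives

$$\log\frac{h^-_{\alpha+1}}{h^+_\alpha}=-\frac\beta\nu+O\Big(\frac{(1+\beta)^2}{\nu^2}\Big)=-\frac\beta\nu\,(1+o(1)),$$

as $\nu\to\infty$ with $f_{k-1}$ fixed.

Form $f_k$ by adding a bump of size $\varepsilon_k=4\beta/\nu$ on each interval. Each right arm shrinks, and each left arm grows by a factor of at least $1+2\beta/\nu$. So (11) holds for $f_k$ if $\nu$ is large. The intervals have length at least $e^{-\beta}/(2\nu)$. The second differences of $f_k-f_{k-1}$ are therefore bounded by

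$$C\varepsilon_k\min(1,e^{2\beta}\nu_k^2t^2)\le C\,\omega(1/\nu_k)\min(1,\nu_k^2t^2), \tag{12}$$

with constants independent of $k$.

Let the $\nu_k$ increase so rapidly that at each stage $\varepsilon_k$ and $\omega(1/\nu_k)$ are at least halved, while $\nu_k^2\omega(1/\nu_k)$ is at least doubled. Require also that the total effect of later stages preserve the bounds $\frac12$ and $2$ and the finitely many strict inequalities (11) of each earlier stage. This is possible because $\varepsilon_k$ can be made arbitrarily small.

Sum (12) separately over $\nu_kt\ge1$ and $\nu_kt<1$. Each part is dominated by a geometric series and is at most $C\omega(t)$. Thus $f=\lim f_k$ belongs to $\mathcal F(\omega)$. Let $G$ be the distribution function of its $g$; then $|G-G_{k-1}|\le C\varepsilon_k$. For each $\nu=\nu_k$ the barrier gives a local minimum with

$$d_1+\dots+d_\alpha=G(x_\alpha)\ge p(\alpha/\nu)-C\beta/\nu. \tag{13}$$

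If $\omega(t)/t$ is unbounded, so is $\eta_\nu$, and we choose the $\nu_k$ so that $\beta\to\infty$. For $\alpha=\lceil\nu/\beta\rceil$, the right member of (13) eventually exceeds $\frac12$. By (5) and convexity,

$$N\ge c\,(d_1^3+\dots+d_\alpha^3)\ge c/\alpha^2\ge c\beta^2/\nu^2 .$$

Since $N^*_\nu\le\nu^{-2}$, the condition in (b) is necessary.

If $\omega(t)=O(t)$, then $\beta$ is bounded and comparable to $\eta_\nu$. From $-p''\ge\beta e^{-\beta}$ we get $p(\xi)-\xi\ge c\beta\,\xi(1-\xi)$. Taking $\alpha=\lfloor\nu/2\rfloor$ in (13) gives $\nu^{-1}\sum|\delta_\alpha|\ge c\eta_\nu$, and hence $\nu^{-1}\sum\delta_\alpha^2\ge c\eta_\nu^2$. By (10),

$$N\ge P_\nu\,e^{-C\omega(1/\nu)}(1+c\eta_\nu^2).$$

The partition with all $d_\alpha=1/\nu$ shows that $N^*_\nu\le P_\nu e^{C\omega(1/\nu)}$. Since $\omega(t)/t^2\to\infty$, we have $\omega(1/\nu)=o(\eta_\nu^2)$, and the lower bound in (d) follows. If $\omega(t)$ is not $o(t)$, we choose the $\nu_k$ with $\eta_\nu$ bounded away from zero. This completes (c).

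## APPENDIX C

We prove Theorem 3. At a stationary point let $h_\alpha$ be the common length of the two arms at $x_\alpha$, and put

$$\lambda_\alpha=2h_\alpha f(x_\alpha)^{1/3}.$$

The hypotheses imply that $f$ is bounded, and that it is $O(|x|^{-1/\kappa})$ at an infinite end. So $A$ and the second moment are finite.

*The number of intervals in a tail.* Consider a right end of type (ii); left ends are symmetric. We work in a fixed neighborhood of it where $v=f^{-\kappa}$ is convex and $v'\ge c$, derivatives being taken from the right. There $f$ decreases. Put $s=-f'/f=v'/(\kappa v)$. Convexity gives, for $y\ge0$,

$$\frac1{s(x+y)}\le\frac1{s(x)}+\kappa y. \tag{14}$$

Let $u_\alpha=h_\alpha s(x_\alpha)$. For the interval from $x=x_\alpha$ to $x'=x_{\alpha+1}$, of length $\ell$, write $h,h',u,u'$ for the values at its two ends. Since $f$ decreases, $h\le h'$.

Use the variable $X=1+\kappa s(x)y$, which ranges over $[1,1+r]$, where $r=\kappa s(x)\ell$. By (14), $f(x+y)X^{1/\kappa}$ is nonincreasing. Hence the center of mass $1+\kappa u$ is at most $\mu_\kappa(r)$, the center of mass of $X^{-1/\kappa}$ on $[1,1+r]$. As $\mu_\kappa(\infty)=(1-\kappa)/(1-2\kappa)$, we have $u<3$. This holds also for the last interval.

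For any other interval, (14) gives $\kappa u'\ge1-(1+\kappa u)/(1+r)$. Direct integration gives $\mu_{1/3}(r)=2(1+r)/(2+r)$. Therefore

$$\kappa(u'-u)\ge2\Big(1-\frac{\mu_\kappa(r)}{\mu_{1/3}(r)}\Big).$$

The right member is continuous and positive for $r>0$. It is asymptotic to $(\kappa^{-1}-3)r^2/6$ at zero and has a positive limit at infinity. Since $r\ge\kappa u$ and $u<3$, we conclude that

$$u'-u\ge cu^2 . \tag{15}$$

So $1/u$ falls by at least a constant at each step. The number $n_\alpha$ of intervals to the right of $x_\alpha$ thus satisfies

$$n_\alpha\le C/u_\alpha\le Cf(x_\alpha)^{1/3-\kappa}/\lambda_\alpha . \tag{16}$$

*The noise in a tail.* Fix a small $u_0>0$. Call an interval *fine* if it is not the last and has $u'\le u_0$. By (15), the fine intervals come first. On a fine interval, (14) and $2h\le\ell\le2h'$ give

$$2u-Cu'^2\le\ell s\le2u'+Cu'^2 .$$

Thus $\log f$ is within $C(u'-u+u'^2)$ of a linear function with increment $O(u')$. By (15),

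$$\theta\le C(u'-u+u'^2)\le C(u'-u).$$

These bounds telescope. By (4), the values of $\lambda$ at the ends of the fine intervals beyond $x_\alpha$ are at most $C\lambda_\alpha$. By (5), each such interval contributes at most $C\lambda_\alpha^3$ to the noise.

Let $x$ be the left end of the first interval beyond $x_\alpha$ that is not fine. We claim that

$$f(x+y)\le Cf(x)(1+y/h)^{-1/\kappa},\qquad y\ge0. \tag{17}$$

Because $f\le f(x)$ on this interval, its mass is at most $2hf(x)$. Its first moment about $x$ is therefore at most $2h^2f(x)$. If $\ell>4h$, this forces $f(x+4h)\le f(x)/4$, and convexity of $v$ gives (17). If $\ell\le4h$, then either the support ends at $x'$, or $s(x')\ge u_0/(4h)$. In the first case (17) is immediate, and in the second it follows from convexity.

Since $1/\kappa>3$, (17) shows that the single quantum $x+h$ would serve everything beyond $x$ with noise at most $Cf(x)h^3\le C\lambda_\alpha^3$. Altogether, the noise to the right of $x_\alpha$ is at most

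$$Cn_\alpha\lambda_\alpha^3\le C\lambda_\alpha^2f(x_\alpha)^{1/3-\kappa}. \tag{18}$$

*The remaining intervals become short.* Adjoin any ends of type (i) to the domain. Let $K$ be a compact interval of the domain whose complement lies in the tails just considered, with its own ends in those tails. We claim that the greatest length of an interval meeting $K$ tends to zero as $\nu\to\infty$.

Suppose instead that along a subsequence one such interval has length bounded below. Its mass $M$ is then bounded below, and so are its arms, each being at least $M/(2\sup f)$. For an interval $Q\subset K$, equality of the two moments in (7) gives

$$|\log(h^+/h^-)|\le\tfrac12\int_Q|f'/f|.$$

Hence $h_\alpha\ge c$ at all endpoints in $K$, and their number is bounded.

Let $R=\max K$, and let $x_\alpha$ be the first interior endpoint beyond $R$, if there is one. The interval ending there meets $K$ and has length bounded below, so $h_\alpha\ge c$. Also $h_\alpha\ge(x_\alpha-R)/2$, since $f$ decreases beyond $R$. By (14), $u_\alpha\ge c$, and (16) bounds $n_\alpha$. The same holds on the left. So $\nu$ is bounded, which is a contradiction.

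*Conclusion.* Let $f'_Q$ denote the mean of $f'$ over $Q$. For $Q\subset K$,

$$\theta(Q)\le C\Big(\int_Q|f'|\Big)^2+C\int_Q|f'-f'_Q| .$$

The sum of the right members over $Q\subset K$ tends to zero with the greatest length. For the first term this follows from integrability of $f'$. For the second, approximate $f'$ in $L^1(K)$ by a continuous function.

Let $\lambda$ be the value of $\lambda_\alpha$ at the endpoint nearest a fixed interior point. Then $\lambda\to0$. By (4) and (5), uniformly on every compact part of the domain,

$$\lambda_\alpha\sim\lambda,\qquad\int_{Q_\alpha}f^{1/3}\sim\lambda,\qquad\int_{Q_\alpha}(x-q_\alpha)^2f\,dx\sim\lambda^3/12 .$$

With (16) and (18), it follows that both $\lambda\nu$ and $12N/\lambda^2$ have the form

$$\int_Kf^{1/3}+o(1)+O(\epsilon_K).$$

Here $\epsilon_K$ is the supremum of $f^{1/3-\kappa}$ outside $K$, and the last implied constant does not depend on $K$. Let $K$ exhaust the domain. Then $\lambda\nu\to A$ and $12N/\lambda^2\to A$, so $N/P_\nu\to1$. The number of quanta in a compact interval $I$ of the domain is $\lambda^{-1}(\int_If^{1/3}+o(1))=\nu(\int_Ig+o(1))$. Since $\int g=1$, the same holds for every interval, and Theorem 3 is proved.
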